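# Width estimates for the scalarization of approximate solutions of vector variational inequalities in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang and Zheng proved that, under cone convex-likeness, an ε-solution of a weak vector variational inequality solves a scalar inequality with a unit multiplier up to the error $r_0\varepsilon$. The constant $r_0$ can grow without bound with the number of criteria. Under the same convexity assumption, we bound the error by widths of the image of the feasible set. When this image is relatively weakly compact, we obtain a bound by Bernstein-type widths in which the ordering cone enters only through a normality constant of its dual. For separable range spaces, we characterize the operators that admit such uniform scalarization on bounded convex sets. For the Pareto order on $\ell_q^m$, $1\le q<\infty$, we characterize the decision spaces in which the error for normalized convex problems tends to zero uniformly in $m$, and we find its exact order in $L_p$, $1<p<\infty$.

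**Keywords** Vector variational inequality · Approximate solution · Scalarization · Finitely strictly singular operator

**Mathematics Subject Classification** 58E35 · 90C46 · 46B07

## 1 Introduction

Vector variational inequalities describe optimality and equilibrium with respect to several criteria, see Ref. [7]. They are usually treated by applying a positive functional to obtain a scalar inequality. For approximate solutions, one needs to know how much precision this step loses.

Yang and Zheng [18] introduced ε-solutions defined by the norm of the range space. Under cone convex-likeness, their Proposition 3.2 gives a multiplier of norm one with scalar error at most $r_0\varepsilon$, where $r_0$ depends on the cone. For $m$ criteria and the Euclidean norm, $r_0=\sqrt m$. Scalarizations for other notions of approximate solution are given in Refs. [6,8,9]. A merit function that measures the same vector error is studied in Ref. [12], and Han [10] gives an exact dual formula for it. The multipliers in that formula lie in the weak\*-closed convex hull of the positive unit functionals, and normalizing them can again cost the factor $r_0$. For exact solutions in finitely many variables, Refs. [4,17] show that few criteria need to be considered at a time.

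In this paper, we study when the dependence on $r_0$ can be removed, keeping the convexity assumption of Ref. [18]. We first bound the error by Kolmogorov widths. For $n$ variables and $m$ Euclidean criteria, this replaces $\sqrt m$ by the optimal factor $\sqrt{\min\{n,m\}}$. Our main result, Proposition 3.2, uses the smaller Bernstein-type widths when the image of the feasible set is relatively weakly compact. It leads to a characterization for separable range spaces: scalarization is uniform over convex subsets of a ball, and over cones whose duals have a bounded normality constant, exactly when the operator is weakly compact and its adjoint is finitely strictly singular. Finally, for normalized convex problems with the Pareto order on $\ell_q^m$, we determine when the error tends to zero uniformly in $m$, and we compute the sharp exponent for decision spaces $L_p$, $1<p<\infty$.

## 2 Preliminaries

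Let $X,Y$ be real Banach spaces with closed unit balls $B_X,B_Y$. An ordering cone is a closed convex cone $C\ne Y$ with nonempty interior. As in Ref. [18], it need not be pointed. Its dual cone is denoted by $C^+$. For a closed set $A\subset X$ and a mapping $F:X\to L(X,Y)$, we study the problem

$$\text{(WVVI)}\qquad \text{find } a\in A \text{ with } F(a)(A-a)\cap(-\operatorname{int}C)=\emptyset .$$

Given $a\in A$, write $M:=F(a)(A-a)$. Following Ref. [18], $a$ is an *ε-solution* ($\varepsilon\ge0$) if
$$M\subset (Y\setminus-\operatorname{int}C)+\varepsilon B_Y ,$$
and $F(a)$ is *cone convex-like* on $A$ if $M+C$ is convex. Put

$$S:=\{c^*\in C^+:\|c^*\|=1\},\qquad h(y^*):=\sup_{y\in M}\langle y^*,-y\rangle,\qquad s(a):=\inf_{c^*\in S}h(c^*).$$

Thus, for every $\eta>s(a)$, there is $c^*\in S$ such that
$$\inf_{x\in A}\langle F(a)^*c^*,x\rangle\ge\langle F(a)^*c^*,a\rangle-\eta .$$
If $\dim Y<\infty$, one can also take $\eta=s(a)$. The necessary condition of Ref. [18] gives
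$$s(a)\le r_0\varepsilon,\qquad\text{where } r_0:=\inf\{\|y\|:y+B_Y\subset-\operatorname{int}C\}.\tag{1}$$
The function $h$ is sublinear with values in $[0,+\infty]$, and
$$h(c^*)\ge s(a)\|c^*\|\quad\forall c^*\in C^+\setminus\{0\}.\tag{2}$$

Let $\bar S$ be the weak\* closure of $S$, and let $K$ be its weak\*-closed convex hull. Denote by $\operatorname{co}_nV$ the set of convex combinations of at most $n$ elements of $V$, and define
$$\rho_n:=1/d(0,\operatorname{co}_nS),\qquad \bar\rho_n:=1/d(0,\operatorname{co}_n\bar S).$$
If $y+B_Y\subset-\operatorname{int}C$, then $\langle c^*,-y\rangle\ge1$ for $c^*\in S$, hence for $c^*\in K$. Therefore $d(0,K)\ge1/r_0$ and
$$1\le\rho_n\le\bar\rho_n\le r_0 .$$

The number $\rho_n$ is the least constant such that $\sum_{i=1}^n\|c_i^*\|\le\rho_n\|\sum_{i=1}^nc_i^*\|$ for all $c_i^*\in C^+$. In particular, $\rho_2$ is a normality constant of $C^+$. Since $\|c_j^*\|\le\rho_2\|\sum_ic_i^*\|$ for each $j$, we have
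$$\rho_n\le n\rho_2 .\tag{3}$$
For a Banach lattice, $\rho_2\le2$. For $Y=\ell_q^m$ and $C=\mathbb R^m_+$, Hölder's inequality gives $\rho_n\le n^{1/q}$, whereas $r_0=m^{1/q}$.

We use the Kolmogorov widths and the Bernstein-type widths
$$d_n(M):=\inf_{\substack{E\subset Y\\ \dim E\le n}}\ \sup_{y\in M}d(y,E),\qquad
b_n(M):=\sup_{\substack{G\subset Y^*\\ \dim G=n}}\ \inf_{\substack{z\in G\\ \|z\|=1}}\ \sup_{y\in M}|\langle z,y\rangle| .$$
Here $E,G$ are linear subspaces, and $b_n(M):=0$ if $\dim Y<n$. Both sequences are nonincreasing. Moreover, $b_{n+1}(M)\le d_n(M)$, because an $(n+1)$-dimensional $G$ contains a unit vector vanishing on $E$.

For $T\in L(X,Y)$, the adjoint $T^*$ is *finitely strictly singular* (or super strictly singular) if $b_n(TB_X)\to0$, see Ref. [5]. In contrast, $d_n(TB_X)\to0$ only if $T$ is compact. The inclusion $\ell_2\to\ell_3$ is a standard noncompact operator with a finitely strictly singular adjoint.

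The next statement is essentially the dual formula of Ref. [10, Theorem 3.3]; see also Ref. [12]. We prove the version that we need.

**Proposition 2.1** *Let $a\in A$.*

(i) *If $h(\mu)<\varepsilon$ for some $\mu\in K$, then $a$ is an ε-solution.*

(ii) *If $a$ is an ε-solution and $F(a)$ is cone convex-like on $A$, then $h(\mu)\le\varepsilon$ for some $\mu\in K$. If, in addition, $M$ is relatively weakly compact, then $\inf_{\operatorname{co}S}h\le\varepsilon$.*

*Proof* (i) Otherwise some $y\in M$ satisfies $y+\varepsilon B_Y\subset-\operatorname{int}C$. Then $\langle c^*,-y\rangle\ge\varepsilon$ on $S$, hence on $K$, a contradiction.

(ii) The function $g(y):=\inf_{c^*\in S}\langle c^*,-y\rangle$ is 1-Lipschitz. By separation, $g\le0$ outside $-\operatorname{int}C$. Hence $g\le\varepsilon$ on $M$, on the convex set $M+C$, and on $\overline{\operatorname{co}}\,M$.

The Kneser–Fan minimax theorem applies to a biaffine function on a product of convex sets when one set is compact and the function is continuous in the corresponding variable. Applied on $K\times\operatorname{co}M$, it gives the first assertion. If $M$ is relatively weakly compact, then $\overline{\operatorname{co}}\,M$ is weakly compact by Krein's theorem. The minimax theorem on $\operatorname{co}S\times\overline{\operatorname{co}}\,M$ then gives the second assertion. □

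We also use the following classical facts.

**(F1)** (Dvoretzky, see [1].) For each $m$, every normed space of sufficiently large dimension contains $z_1,\dots,z_m$ with $\|\alpha\|_2\le\|\sum\alpha_iz_i\|\le2\|\alpha\|_2$ for all $\alpha\in\mathbb R^m$.

**(F2)** ([11, Theorem 8.1].) If $T\in L(X,Y)$ is not weakly compact, there are $x_k\in B_X$ and a bounded sequence $f_j\in Y^*$ such that $\langle f_j,Tx_k\rangle$ equals $1$ for $k\le j$ and $0$ for $k>j$.

**(F3)** (See [1].) For $1<u<\infty$, the space $L_u=L_u[0,1]$ has type $\min\{u,2\}$ and cotype $\max\{u,2\}$. It contains isometric copies of $L_u\oplus_uL_u$, of $\ell_u$, of $\ell_2$, and of $\ell_r$ for $u\le r\le2$.

**(F4)** (Rosenthal [15].) For $u>2$ and independent mean-zero real random variables $\xi_j$,
$$\mathbb E\Big|\sum\xi_j\Big|^u\le L\Big(\sum\mathbb E|\xi_j|^u+\Big(\sum\mathbb E\xi_j^2\Big)^{u/2}\Big),$$
where $L$ depends only on $u$.

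## 3 Main results

We begin with a necessary condition under exactly the assumptions of Ref. [18, Proposition 3.2]. The reduction to few functionals is in the spirit of Refs. [4,17].

**Proposition 3.1** *Let $a$ be an ε-solution of (WVVI), and let $F(a)$ be cone convex-like on $A$. Then, for all $n\ge1$,*
$$s(a)\le\bar\rho_n\,\varepsilon+2d_n(M).$$
*If $M$ is bounded or $\dim Y<\infty$, then $\bar\rho_n$ can be replaced by $\rho_n$.*

*Proof* If $\dim Y<\infty$, then $\bar S=S$ and $\bar\rho_n=\rho_n$. Put $\rho=\rho_n$ if $M$ is bounded, and $\rho=\bar\rho_n$ otherwise. Take $\mu\in K$ with $h(\mu)\le\varepsilon$. If $\|\mu\|\ge1/\rho$, then (2) gives $s(a)\le\rho\varepsilon$. So assume that $\|\mu\|<1/\rho$.

Let $\dim E\le n$ and $d:=\sup_{y\in M}d(y,E)<\infty$. Let $\Pi:Y^*\to E^*$ be the restriction map. The set $Q:=\Pi\bar S$ is compact, it is the closure of $\Pi S$, and $\Pi K=\operatorname{co}Q$. Let $\theta$ be the least number in $[0,1]$ with $\theta\Pi\mu\in\operatorname{co}Q$.

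If $\theta=0$, some $c^*\in K$ vanishes on $E$. Then $c^*\neq0$ and $h(c^*)\le d\|c^*\|$, so $s(a)\le d$.

If $\theta>0$, then $\theta\Pi\mu$ is a boundary point of $\operatorname{co}Q$ in $E^*$. Carathéodory's theorem, applied in a supporting hyperplane, gives $\theta\Pi\mu\in\operatorname{co}_nQ$. For $y\in M$, let $e_y$ be a nearest point of $E$. For every $c^*$ with $\|c^*\|\ge1/\rho$,
$$\begin{aligned}\langle c^*,-y\rangle&=\theta\langle\mu,-y\rangle+\langle c^*-\theta\mu,e_y-y\rangle-\langle c^*-\theta\mu,e_y\rangle\\
&\le(\rho\varepsilon+2d)\|c^*\|+\|\Pi c^*-\theta\Pi\mu\|\,\|e_y\|.\end{aligned}$$
If $M$ is unbounded, choose $c^*\in\operatorname{co}_n\bar S$ with $\Pi c^*=\theta\Pi\mu$. If $M$ is bounded, so is $\{e_y:y\in M\}$, and the last term can be made arbitrarily small, uniformly in $y$, with $c^*\in\operatorname{co}_nS$. In both cases (2) gives $s(a)\le\rho\varepsilon+2d$. Now take the infimum over $E$. □

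**Corollary 3.1** *Under the assumptions of Proposition 3.1, let $Y=\ell_q^m$, $1\le q<\infty$, $C=\mathbb R^m_+$ and $\dim\operatorname{span}M\le n$. Then $s(a)\le\min\{n,m\}^{1/q}\varepsilon$.*

The following example shows that this factor is optimal, and that boundedness matters when $\dim Y=\infty$.

*Example 3.1* (i) Let $n\le m$, $X=\ell_q^n$, $A=B_X$, $a=0$ and $F(0)x=(x_1,\dots,x_n,x_n,\dots,x_n)\in\ell_q^m$. Every $x\in A$ has a coordinate of modulus at most $n^{-1/q}$, so $0$ is an $n^{-1/q}$-solution. The adjoint adds the last $m-n+1$ coordinates, so it does not decrease the norm of a nonnegative vector. Hence $s(0)\ge1$.

(ii) Let $Y$ be the lattice of convergent sequences with the norm $\max\{\sup_j|y_j|,\lambda|\lim_j y_j|\}$, where $\lambda\ge1$. Let $A=\{x\in\mathbb R^2:x_1\ge-1\}$, $a=0$ and $F(0)x=(x_1+x_2/j)_{j\ge1}$. The functional $\mu=\lim$ is the weak\* limit of the coordinate functionals, so $\mu\in K$. Since $h(\mu)=1$, the point $0$ is a 2-solution. A positive functional at which $h$ is finite vanishes at $(1/j)_j$, so it is a multiple of $\mu$. As $\|\mu\|=1/\lambda$, we get $s(0)=\lambda$. This is arbitrarily large, although $\rho_2\le2$ and $d_2(M)=b_3(M)=0$.

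We now replace $d_n$ by $b_n$. This requires two lemmas. Together they give a finite quantitative analogue of the unconditionality of spreading models of weakly null sequences, see Refs. [2,3]. The orthonormal system in the first proof is used as in the proof of Grothendieck's theorem on subspaces of $L_\infty$ [16, Theorem 5.2].

**Lemma 3.1** *Let $V$ be a finite subset of a finite-dimensional normed space $Z$, and let $t\ge1$ be an integer. Suppose that $0\in\operatorname{co}V$ and $0\notin\operatorname{co}_tV$. Then there is a finitely supported probability measure $\nu$ on*
$$W:=\{z\in\mathbb R_+\operatorname{co}_{t^2}V:\|z\|=1\}$$
*such that $\int\langle f,z\rangle^2d\nu(z)\le2/t$ for all $f\in B_{Z^*}$.*

*Proof* The set $W$ is nonempty and compact. Let $\pi$ be a Borel probability measure on $B_{Z^*}$, and put
$$[z,w]:=\int\langle f,z\rangle\langle f,w\rangle\,d\pi(f).$$
We claim that $[z,z]\le2/t$ for some $z\in W$.

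Since $0\in\operatorname{co}V$, Carathéodory's theorem in $\mathbb R^{i-1}$ lets us choose successively $z_i\in\operatorname{co}_iV$, $i=1,\dots,t$, with $[z_i,z_j]=0$ for $j<i$. Each $z_i$ is nonzero. If some $[z_i,z_i]$ vanishes, the claim follows. Otherwise, multiply the $z_i$ by positive numbers so that $[z_i,z_i]=1$.

Then $\int\sum_i\langle f,z_i\rangle^2d\pi=t$, so $\sum_i\langle f_0,z_i\rangle^2\ge t$ for some $f_0\in B_{Z^*}$. After changing the sign of $f_0$ if necessary, the set $I:=\{i:\langle f_0,z_i\rangle>0\}$ satisfies
$$\sigma:=\sum_{i\in I}\langle f_0,z_i\rangle^2\ge t/2 .$$
The vector $w:=\sum_{i\in I}\langle f_0,z_i\rangle z_i$ belongs to $\mathbb R_+\operatorname{co}_{t^2}V$. Moreover, $[w,w]=\sigma$ and $\|w\|\ge\langle f_0,w\rangle=\sigma$. Thus $z=w/\|w\|$ satisfies $[z,z]\le1/\sigma\le2/t$, which proves the claim.

The minimax theorem for mixed strategies, applied to the continuous function $\langle f,z\rangle^2$ on $B_{Z^*}\times W$, now gives a measure $\nu$ with the required bound. The tensor $\int z\otimes z\,d\nu$ lies in the convex hull of the compact set $\{z\otimes z:z\in W\}$, so $\nu$ can be taken finitely supported. □

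**Lemma 3.2** *Let $n\ge1$ and $0<\delta<1/4$. Let $\nu$ be a finitely supported probability measure on the unit sphere of a normed space $Z$ such that*
$$\int\langle f,z\rangle^2d\nu(z)\le2(\delta/8)^{n+2}\quad\forall f\in B_{Z^*}.$$
*Then the support of $\nu$ contains linearly independent vectors $z_1,\dots,z_n$ such that*
$$(1-2\delta)\Big\|\sum_{i\in I}\alpha_iz_i\Big\|\le\Big\|\sum_{i=1}^n\alpha_iz_i\Big\|\quad\forall\alpha\in\mathbb R^n,\ I\subset\{1,\dots,n\}.\tag{4}$$

*Proof* Draw $z_1,\dots,z_n$ independently from $\nu$. For each nonempty $I$, take a δ-net of the unit sphere of $\operatorname{span}\{z_i:i\in I\}$ with at most $(3/\delta)^{|I|}$ points. Let $\Phi_I\subset B_{Z^*}$ consist of one norming functional for each point of the net. Make these choices depend only on $(z_i)_{i\in I}$.

For $j\notin I$, the vector $z_j$ is independent of $\Phi_I$. Also, $\sum_I(3/\delta)^{|I|}\le(4/\delta)^n$. By Chebyshev's inequality, the probability that $|\langle f,z_j\rangle|>\delta/n$ for some $I$, some $f\in\Phi_I$ and some $j\notin I$ is at most
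$$n\,(4/\delta)^n\,(n/\delta)^2\cdot2(\delta/8)^{n+2}=n^3/2^{n+5}<1 .$$
Fix an outcome for which this does not occur.

Write $w=\sum_i\alpha_iz_i$ and $w_I=\sum_{i\in I}\alpha_iz_i$. Some $f\in\Phi_I$ satisfies $\langle f,w_I\rangle\ge(1-\delta)\|w_I\|$. Hence
$$\|w\|\ge(1-\delta)\|w_I\|-\delta\|\alpha\|_\infty .\tag{5}$$
Taking singletons for $I$ gives $\|w\|\ge(1-2\delta)\|\alpha\|_\infty$, which proves linear independence. Substituting this bound in (5) gives (4). □

We can now prove the main result.

**Proposition 3.2** *Let $a$ be an ε-solution of (WVVI). Suppose that $F(a)$ is cone convex-like on $A$ and that $M$ is relatively weakly compact. Let $n\ge1$, $0<\delta<1/4$ and $N:=n\lceil(8/\delta)^{n+2}\rceil^2$. Then*
$$s(a)\le\max\Big\{\frac{\rho_N}{\delta}\,\varepsilon,\ \frac{2\,b_n(M)}{1-4\delta}\Big\}\le\max\Big\{\frac{N\rho_2}{\delta}\,\varepsilon,\ \frac{2\,b_n(M)}{1-4\delta}\Big\}.\tag{6}$$

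*Proof* The second inequality follows from (3). Put $t:=\lceil(8/\delta)^{n+2}\rceil$ and $s:=s(a)<\infty$, and suppose that $s>\rho_N\varepsilon/\delta$. We must bound $b_n(M)$ from below. Define a seminorm on $Y^*$ by
$$|z|:=\sup_{y\in M}|\langle z,y\rangle| .$$

By Proposition 2.1(ii), there is a convex combination $\mu$ of finitely many $c_i^*\in S$ with $h(\mu)\le\delta s/\rho_N$. By (2), $\|\mu\|\le\delta/\rho_N$. Let $V$ consist of the vectors $c_i^*-\mu$. Then $0\in\operatorname{co}V$.

Every $z\in\operatorname{co}_NV$ has the form $c^*-\mu$ with $c^*\in\operatorname{co}_NS$. Since $\|c^*\|\ge1/\rho_N$,
$$|z|\ge h(c^*)-h(\mu)\ge(1-\delta)s\|c^*\|>0,\qquad\|z\|\le(1+\delta)\|c^*\|.\tag{7}$$
By homogeneity,
$$(1-\delta)s\|z\|\le(1+\delta)|z|\quad\forall z\in\mathbb R_+\operatorname{co}_NV.\tag{8}$$

Let $Z$ be the quotient of $\operatorname{span}V$ by the kernel of $|\cdot|$, normed by $|\cdot|$. By (7), the image of $V$ in $Z$ satisfies the assumptions of Lemma 3.1. Apply Lemmas 3.1 and 3.2 in $Z$, and lift the resulting vectors. We obtain linearly independent $z_1,\dots,z_n\in\mathbb R_+\operatorname{co}_{t^2}V$ that satisfy (4) for the seminorm $|\cdot|$.

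Given $w=\sum\alpha_iz_i$, write $w=w_+-w_-$, where $w_\pm=\sum\max\{\pm\alpha_i,0\}z_i$. Both vectors lie in $\mathbb R_+\operatorname{co}_NV$, because $N=nt^2$. By (8) and (4),
$$(1-\delta)s\|w\|\le(1+\delta)(|w_+|+|w_-|)\le\frac{2(1+\delta)}{1-2\delta}\,|w| .$$
Since $(1-\delta)(1-2\delta)\ge(1+\delta)(1-4\delta)$, we have $|w|\ge\frac12(1-4\delta)s\|w\|$ on an $n$-dimensional subspace of $Y^*$. Hence $b_n(M)\ge\frac12(1-4\delta)s$. □

*Remark* The compactness assumption holds whenever $A$ is bounded and $X$ or $Y$ is reflexive. For a fixed cone and very small ε, (1) may be the smaller bound. The gain in (6) is that its right-hand side does not deteriorate as $r_0\to\infty$ with $\rho_2$ bounded. We do not claim that $N$ is optimal.

For $n\ge2$, the coefficient 2 in (6) cannot be lowered.

*Example 3.2* Let $X=\ell_1^m$, and let $Y=\mathbb R^m$ be normed so that the dual norm is $\|z^+\|_\infty+\|z^-\|_\infty$. Take $C=\mathbb R^m_+$, $A=B_X$, $a=0$, and let $F(0)$ be the identity. Then $h=\|\cdot\|_\infty$, $s(0)=1$ and $\rho_2\le2$. Proposition 2.1(i), with $\mu=(1/m,\dots,1/m)$, shows that $0$ is a $(2/m)$-solution.

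The function $\|z^+\|_\infty-\|z^-\|_\infty$ is odd and continuous, so it has a zero on the unit sphere of every two-dimensional subspace. Hence $b_n(M)\le1/2$ for $n\ge2$. Letting $m\to\infty$, we see that an estimate $s(a)\le L\varepsilon+\lambda b_n(M)$ with $L$ independent of $m$ requires $\lambda\ge2$.

We next show that the widths $b_n$ cannot be avoided. Call $T\in L(X,Y)$ *uniformly scalarizable* if, for all $\kappa,\eta>0$, there is $\varepsilon>0$ such that $s(a)\le\eta$ whenever

- $C$ is an ordering cone in $Y$ with $\rho_2\le\kappa$,
- $A$ is closed and convex, with $a\in A\subset a+B_X$,
- $F(a)=T$ and $a$ is an ε-solution of (WVVI).

**Proposition 3.3** *Let $Y$ be separable. Then $T\in L(X,Y)$ is uniformly scalarizable if and only if $T$ is weakly compact and $T^*$ is finitely strictly singular. Separability is used only for the necessity of weak compactness.*

*Proof* For sufficiency, note that $M\subset TB_X$. Choose $n$ with $4b_n(TB_X)\le\eta$, and apply (6) with $\delta=1/8$ and $\varepsilon=\eta/(8N\kappa)$.

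For necessity, take $A=B_X$ and $a=0$, so that $h(y^*)=\|T^*y^*\|$.

Suppose first that $b_n(TB_X)>\beta>0$ for all $n$. For each $m$, there are $z_1,\dots,z_m\in Y^*$ as in (F1) such that $\|T^*z\|\ge\beta\|z\|$ on their span. Let
$$C:=\{y:\langle z_i,y\rangle\ge0,\ i=1,\dots,m\}.$$
By linear independence, $C$ is an ordering cone, and $C^+$ is generated by the $z_i$. Hence $\rho_2\le2\sqrt2$ and $s(0)\ge\beta$. On the other hand, $\mu:=m^{-1}\sum z_i/\|z_i\|$ lies in $K$, and $h(\mu)\le2\|T\|/\sqrt m$. As $m$ is arbitrary, Proposition 2.1(i) shows that $T$ is not uniformly scalarizable.

Suppose next that $T$ is not weakly compact, and take $x_k,f_j$ from (F2). By separability, a subsequence $f_{n_j}$ converges weak\* to some $f$. Then $\langle f,Tx_k\rangle=1$ for all $k$. The sequence $z_j:=f-f_{n_j}$ is weak\* null, and
$$\langle z_j,Tx_1\rangle=0,\qquad\langle z_j,Tx_k\rangle\in\{0,1\},\qquad\lim_k\langle z_j,Tx_k\rangle=1 .$$
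Let $L$ bound $\|f\|$ and all $\|z_j\|$. For $\tau>0$, put
$$G:=\Big\{\tau f+\sum_jt_jz_j:\ t_j\ge0,\ \sum_jt_j\le1\Big\},\qquad C:=\{y:\langle g,y\rangle\ge0\ \ \forall g\in G\}.$$
The map $(t_j)\mapsto\sum t_jz_j$ is the adjoint of an operator from $Y$ to $c_0$, so $G$ is convex and weak\* compact. Every element of $G$ takes the value τ at $Tx_1$. Therefore $C$ is an ordering cone with $Tx_1\in\operatorname{int}C$, and $\mathbb R_+G$ is weak\* closed. By the bipolar theorem, $C^+=\mathbb R_+G$.

Write $c^*\in C^+$ as $\alpha f+\sum t_jz_j$ with nonnegative summable coefficients. By dominated convergence,
$$\varphi(c^*):=\lim_k\langle c^*,Tx_k\rangle=\alpha+\sum_jt_j .$$
The function φ is additive on $C^+$, and
$$\|c^*\|\le L\varphi(c^*)\le L\|T^*c^*\|\le L\|T\|\,\|c^*\| .$$
Hence $\rho_2\le L\|T\|$ and $s(0)\ge1/L$, independently of τ.

The same inequalities give $\|\tau f+z_j\|\ge1/\|T\|$. After normalization, a subsequence of these vectors therefore converges weak\* to $\mu=\lambda\tau f\in K$, with $0\le\lambda\le\|T\|$. Thus $h(\mu)\le\tau L\|T\|^2$. Letting $\tau\to0$ and using Proposition 2.1(i), we conclude that $T$ is not uniformly scalarizable. □

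We now keep the Pareto order and let the operator vary. Fix $1\le q<\infty$, and let $r$ be its conjugate exponent. Define $\omega_{X,q}(\varepsilon)$ as the supremum of $s(a)$ over all $m$ and all ε-solutions $a$ of problems with
$$Y=\ell_q^m,\qquad C=\mathbb R_+^m,\qquad A\subset a+B_X\text{ closed and convex},\qquad\|F(a)\|\le1 .$$
Estimate (1) says nothing about this quantity, since $r_0=m^{1/q}$. For such a problem, let $e_i$ be the unit vectors and put $v_i:=F(a)^*e_i$. Then
$$\Big\|\sum c_iv_i\Big\|\le\|c\|_r\quad(c\in\mathbb R^m),\qquad s(a)\|c\|_r\le h(c)\le\Big\|\sum c_iv_i\Big\|\quad(c\in\mathbb R^m_+).\tag{9}$$

Recall that $X^*$ *contains $\ell_r^n$ uniformly* if there is $\beta>0$ such that, for every $n$, some linear $U:\ell_r^n\to X^*$ satisfies $\beta\|c\|_r\le\|Uc\|\le\|c\|_r$ for all $c$. Related results for operators on Banach lattices can be found in Ref. [5].

**Proposition 3.4** *Let $1\le q<\infty$. Then $\omega_{X,q}(\varepsilon)\to0$ as $\varepsilon\to0^+$ if and only if $X^*$ does not contain $\ell_r^n$ uniformly.*

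*Proof* Suppose that such operators $U$ exist. Each is the adjoint of an operator $T:X\to\ell_q^n$ with $\|T\|\le1$. Take $A=B_X$, $a=0$ and $F(0)=T$. As in Example 3.1(i), $0$ is an $n^{-1/q}$-solution, while $s(0)\ge\beta$. Thus $\omega_{X,q}$ does not tend to zero.

Conversely, suppose that the nondecreasing function $\omega_{X,q}$ stays above some $\beta>0$. By (1), there are problems with $s(a)>\beta$ and $m$ arbitrarily large. By (9), $\|v_i\|\ge\beta$, and $\sum_i|\langle f,v_i\rangle|^q\le1$ for all $f\in B_{X^{**}}$. Hence
$$\frac1m\sum_{i=1}^m\Big\langle f,\frac{v_i}{\|v_i\|}\Big\rangle^2\le\beta^{-2}m^{-\min\{1,2/q\}} .$$
Given $n$, Lemma 3.2 with $\delta=1/8$ applies once $m$ is large. It yields distinct indices $i_1,\dots,i_n$ such that, by (4) and (9),
$$\|\alpha\|_r\ge\Big\|\sum_j\alpha_jv_{i_j}\Big\|\ge\tfrac34\beta\max\{\|\alpha^+\|_r,\|\alpha^-\|_r\}\ge\tfrac38\beta\|\alpha\|_r\quad\forall\alpha\in\mathbb R^n .$$
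So $X^*$ contains $\ell_r^n$ uniformly. □

For $X=L_p$ we can give the exact order. The proof uses Maurey's sampling method [14] and Rosenthal's inequality and spaces [15]. The number γ below is the known exponent of the distortion of $\ell_r^m$ in the dual of $L_p$. In case (b) it is due to Figiel, Johnson and Schechtman, see Ref. [13].

**Proposition 3.5** *Let $1<p<\infty$ and $1\le q<\infty$. Define*
$$\gamma:=\begin{cases}\dfrac1q-\dfrac1{\min\{p,2\}}&\text{(a) if } q\le\min\{p,2\},\\[2mm]
\dfrac{(1/p-1/q)(1/q-1/2)}{1/p-1/2}&\text{(b) if } p<q<2,\\[2mm]
0&\text{(c) if } 2\le q\le\max\{p,2\},\\[1mm]
\dfrac1{\max\{p,2\}}-\dfrac1q&\text{(d) if } q>\max\{p,2\},\end{cases}
\qquad\theta:=\frac{q\gamma}{1+q\gamma}.$$
*There is a constant $L$, depending only on $p$ and $q$, such that*
$$L^{-1}\varepsilon^\theta\le\omega_{L_p,q}(\varepsilon)\le L\varepsilon^\theta\quad\forall\varepsilon\in(0,1].$$

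*Proof* Let $u$ be conjugate to $p$. The constant $L$ may change from line to line.

*Upper bound.* Put $s:=s(a)$ and $l:=(s/\varepsilon)^q$. If $l<2^q$, then $s<2\varepsilon\le2\varepsilon^\theta$. So let $l\ge2^q$. It suffices to prove
$$s\le Ll^{-\gamma},\tag{10}$$
since this is the inequality $s^{1+q\gamma}\le L\varepsilon^{q\gamma}$.

The coordinates of an element of $K$ have sum at least one. Proposition 2.1(ii) therefore gives, after rescaling, a probability vector μ with $h(\mu)\le\varepsilon$. By (9),
$$m^{-1/q}\le\|\mu\|_r\le l^{-1/q},\qquad\text{and so } m\ge l.\tag{11}$$

In case (c), (10) holds because $s\le1$. In case (a), let $w=\max\{u,2\}$. Cotype $w$ and (9), with random signs, give
$$sm^{1/w}\le L\,\mathbb E\Big\|\sum\pm v_i\Big\|\le Lm^{1/r}.$$
Since $1/w-1/r=\gamma$, (10) follows from (11).

For the other two cases, let $k$ be an integer with $1\le k\le2^{-q}l$, and draw $i_1,\dots,i_k$ independently from μ. Put
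$$c:=\sum_{j=1}^ke_{i_j},\qquad W_k:=\sum_{j=1}^k\Big(v_{i_j}-\sum_i\mu_iv_i\Big).$$
The vector $c$ has nonnegative integer coordinates with sum $k$, so $\|c\|_r\ge k^{1/r}$. By sublinearity of $h$,
$$sk^{1/r}\le h(c)\le k\varepsilon+\|W_k\|\le\tfrac12sk^{1/r}+\|W_k\| .$$
Therefore
$$s\le2k^{-1/r}\,\mathbb E\|W_k\|.\tag{12}$$

In case (d), symmetrization and the type of $L_u$ give $\mathbb E\|W_k\|\le Lk^{1/\min\{u,2\}}$. Thus $s\le Lk^{-\gamma}$, and $k=\lfloor2^{-q}l\rfloor$ gives (10).

In case (b), we have $2<r<u$. Applying (F4) pointwise and integrating, we obtain
$$\mathbb E\|W_k\|\le L\Big(k^{1/u}+k^{1/2}\Big\|\Big(\sum\mu_iv_i^2\Big)^{1/2}\Big\|\Big).$$
Since $u>2$, (9) gives
$$\Big\|\Big(\sum\mu_iv_i^2\Big)^{1/2}\Big\|\le\Big(\mathbb E\Big\|\sum\pm\sqrt{\mu_i}\,v_i\Big\|^u\Big)^{1/u}\le\Big(\sum\mu_i^{r/2}\Big)^{1/r}.$$
By Jensen's inequality and (11),
$$\sum\mu_i^{r/2}\le\Big(\sum\mu_i^r\Big)^{(r/2-1)/(r-1)}\le l^{1-r/2}.$$
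Put $\alpha=1/r-1/u$ and $\beta=1/2-1/r$, so that $\gamma=\alpha\beta/(\alpha+\beta)$. Then (12) yields
$$s\le L\big(k^{-\alpha}+(k/l)^\beta\big).$$
The choice $k=\lfloor(2^{-q}l)^{\beta/(\alpha+\beta)}\rfloor$ proves (10).

*Lower bound.* For every $m$, there is a linear map $J:\ell_r^m\to L_u$ with
$$m^{-\gamma}\|c\|_r\le\|Jc\|\le2\|c\|_r .$$
Indeed, by (F3) and Hölder's inequality, we can take

- $Jc=m^{-\gamma}c\in\ell_{\max\{u,2\}}$ in case (a),
- $Jc=(c,m^{-\beta}c)\in\ell_u\oplus_u\ell_2$ in case (b),
- $Jc=c\in\ell_r$ in case (c),
- $Jc=c\in\ell_{\min\{u,2\}}$ in case (d).

In case (b), the lower estimate follows from $\|c\|_r\le\|c\|_2^{\alpha/(\alpha+\beta)}\|c\|_u^{\beta/(\alpha+\beta)}$.

Let $Pc$ be the vector all of whose coordinates equal $m^{-1}\sum c_i$. Then $\|Pc\|_r=m^{-1/q}|\sum c_i|\le\|c\|_r$. Define
$$Uc:=\tfrac15\Big(J(c-Pc),\ m^{-\gamma-1/q}\sum c_i\Big)\in L_u\oplus_u\mathbb R\subset L_u .$$
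Then $\|U\|\le1$, and
$$\|Uc\|\ge\tfrac15m^{-\gamma}\max\{\|c-Pc\|_r,\|Pc\|_r\}\ge\tfrac1{10}m^{-\gamma}\|c\|_r .$$
Take $A=B_{L_p}$, $a=0$ and $F(0)^*=U$. Then $s(0)\ge m^{-\gamma}/10$, while $\mu=(1/m,\dots,1/m)\in K$ satisfies $h(\mu)=m^{-\gamma-1/q}/5$. For $m=\lceil\varepsilon^{-1/(\gamma+1/q)}\rceil$, Proposition 2.1(i) shows that $0$ is an ε-solution, and $s(0)\ge2^{-\gamma}\varepsilon^\theta/10$. □

*Remark* For $X=L_2$, the exponent θ equals $(2-q)/(4-q)$ if $q\le2$, and $1-2/q$ if $q\ge2$. In this space, the Euclidean norm is therefore the only $\ell_q$ norm, $1\le q<\infty$, for which the scalar error fails to tend to zero uniformly in the number of criteria.
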